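\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\paren}{(}{)}
\newcommand{\h}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{An Elementary Proof of the Fundamental Limit of KL Bias\\
  in Answer-Level Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\tableofcontents

\begin{abstract}
  Answer-Level Fine-Tuning with a KL regularizer requires an estimate of the
  reward $\beta \log p$ from $K$ samples. Mohri, Schneider, and Zhong showed
  that the smallest possible worst-case gradient bias of such an estimate is
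  $\Theta(1/K^2)$, by appeal to the Ditzian--Totik theorem and the classical
  rate of polynomial approximation of $p \log p$. We give a short proof that
  uses no result from approximation theory. For the lower bound, we compare the
  bias at $p$ with the bias at $p/2$. The logarithm cancels, and Rolle's theorem
  finishes the argument. The upper bound is a single integral, based on a
  construction of Lanczos and Rastegin. For every $K \ge 1$, the optimal bias
  lies between $\beta \log 2 / (6(K+1)^2)$ and $\beta/(K+1)^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Answer-Level Fine-Tuning (ALFT) trains a language model through the distribution
of its final answers. In the game formulation of \citet{MohriSchneiderWu2026},
KL regularization assigns the reward $\beta \log p$ to an answer of target
probability $p$. A training algorithm does not know $p$. It sees only the number
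$X$ of times the answer occurs in a group of $K$ samples, and it must use some
estimate $\h R(X)$ in place of the reward.

How small can the bias of this estimate be? \citet*{MohriSchneiderZhong2026}
weight the bias by $p$, as a policy gradient does, and take the worst case over
$p$. Their central result, the \emph{Fundamental Limit of KL Bias} (Theorem~5 of
their paper), is that
\begin{equation}
  \label{eq:target}
  \epsilon_K \coloneqq \min_{\h R} \max_{p \in [0,1]}
  \abs*{p \E[\h R(X)] - \beta p \log p} = \Theta\paren*{\frac{1}{K^2}}.
\end{equation}
Their proof reduces \eqref{eq:target} to the statement that the best uniform
approximation of $p \log p$ by polynomials of degree $n$ has error
$\Theta(1/n^2)$, and then quotes that statement. All of the difficulty lies in
the quoted result, and most of it in the lower bound.

We prove \eqref{eq:target} directly. The proof has two parts:
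\begin{itemize}
\item \textbf{A Lower Bound by Halving:} If $e(p)$ is the gradient bias of any
  estimator, then $2e(p/2) - e(p)$ is a polynomial whose slope at the origin is
  $\beta \log 2$, whatever the estimator. A count of zeros shows that such a
  polynomial cannot be uniformly small. This step is our main contribution.

\item \textbf{An Upper Bound by One Integral:} We replace the derivative $1/p$
  of the logarithm by a polynomial and integrate. The polynomial is known, as
  explained below, and it yields an estimator in closed form.
\end{itemize}

\paragraph{Related Work.}
\emph{The Classical Rate:} Sharp asymptotics for the approximation of $p \log p$
go back to \citet{Ibragimov1946}; see \citet[Section~7.5.4]{Timan1963}. They are
used as a black box in entropy estimation
\citep{JiaoVenkatHanWeissman2015,WuYang2016}, including in recent lower bounds
\citep{Issartel2026}. The link between estimation bias and polynomial
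approximation is also standard in that field \citep{Paninski2003}.

\emph{Explicit Approximants:} \citet{WihlerBessireStefanov2014} obtain an
$O(1/n^2)$ upper bound by computing and truncating the Chebyshev series of
$p \log p$. The polynomial we use comes from the $\tau$-method of
\citet{Lanczos1956}, in the form given by \citet{Rastegin2020}: our $pP(p)$ in
Part~2 of the proof is his $g_n(p)$, and our identity \eqref{eq:error} is the
integral of his equation~(2.23). He uses it to determine the sign of the error,
and we also read off its size.

\emph{Lower Bounds from Derivatives:} Our count of zeros is the classical
comparison argument for the endpoint case of the inequality of
\citet{Markov1890}, and we write it out in full. Markov's inequality is a
familiar source of lower bounds on approximation error; see
\citet[Section~3.3]{SachdevaVishnoi2013} and, for power functions,
\citet{Wang2026}. It is also well known that rescaling $p$ changes $p \log p$
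only by a constant factor and a linear term. \citet{WihlerBessireStefanov2014}
and \citet{WuYang2016} use this to move an approximant between intervals. The
step we add is to subtract an approximant from its own rescaling. We know of no
earlier use of this step for the present problem, although something so
elementary may have been noticed before.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} fixes notation and verifies the basic facts we
need. Section~\ref{sec:main} proves the theorem and compares the proof with
other routes to it. Section~\ref{sec:estimator} writes out the resulting
estimator.

\section{Preliminaries: Estimators and Polynomials}
\label{sec:preliminaries}

Fix $\beta > 0$ and $K \ge 1$, and put $n = K + 1$. Let
$X \sim \mathrm{Binomial}(K,p)$. An estimator is any function
$\h R \colon \{0, \dots, K\} \to \mathbb{R}$. Logarithms are natural,
$0 \log 0 = 0$, and $\norm{\cdot}$ is the maximum norm on $[0,1]$.

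\textbf{Means of Estimators.} The means of estimators are exactly the
polynomials in $p$ of degree at most $K$. Indeed,
\begin{equation}
  \label{eq:means}
  \E[\h R(X)] = \sum_{k=0}^K \h R(k) \binom{K}{k} p^k (1-p)^{K-k},
  \qquad
  \E \binom{X}{m} = \binom{K}{m} p^m \quad (0 \le m \le K).
\end{equation}
The second identity holds because $\binom{X}{m}$ counts the sets of $m$ trials
that all succeed. It follows that
\begin{equation}
  \label{eq:reduction}
  \epsilon_K = \beta \min_{\deg P \le K} \norm{pP(p) - p \log p}.
\end{equation}
The minimum exists, since it is a distance to a finite-dimensional subspace.

\textbf{The Chebyshev Polynomial.} The recurrence
$\cos (k+1)\phi = 2 \cos\phi \cos k\phi - \cos (k-1)\phi$ shows that
$\cos n\phi$ is a polynomial of degree $n$ in $\cos\phi$. Since
$\cos 2\theta = 1 - 2\sin^2\theta$, there is a polynomial $T$ of degree $n$ with
\[
  T(\sin^2\theta) = \cos 2n\theta.
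\]
Thus $\norm{T} = 1$, and $T(p_j) = (-1)^j$ at the points
$p_j = \sin^2 \frac{j\pi}{2n}$, which satisfy $0 = p_0 < \dots < p_n = 1$.
Moreover,
\begin{equation}
  \label{eq:slope}
  T(0) = 1, \qquad
  T'(0) = \lim_{\theta \to 0} \frac{\cos 2n\theta - 1}{\sin^2\theta} = -2n^2.
\end{equation}

\section{The Fundamental Limit via Rolle's Theorem}
\label{sec:main}

\subsection{Matching Bounds for Every Group Size}

The following is \eqref{eq:target} with explicit constants.

\begin{theorem}[Fundamental Limit of KL Bias]
  \label{th:main}
  For every $K \ge 1$ and $\beta > 0$,
  \[
    \frac{\log 2}{6} \cdot \frac{\beta}{(K+1)^2}
    \;\le\;
    \min_{\h R} \max_{p \in [0,1]} \abs*{p \E[\h R(X)] - \beta p \log p}
    \;\le\;
    \frac{\beta}{(K+1)^2}.
  \]
\end{theorem}

\begin{proof}
  We bound the minimum in \eqref{eq:reduction}.

  \textbf{Part 1 (Lower Bound):} Let $\deg P \le K$, let
  $e(p) = pP(p) - p \log p$, and suppose that $\norm{e} < \log 2/(6n^2)$. The
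  terms $p \log p$ cancel in
  \begin{equation}
    \label{eq:halving}
    D(p) \coloneqq 2e(p/2) - e(p) = p \, \paren[\big]{P(p/2) - P(p) + \log 2}.
  \end{equation}
  So $D$ is a polynomial of degree at most $n$, with $D'(0) = \log 2$ and
  $\norm{D} \le 3\norm{e}$. By \eqref{eq:slope}, the polynomial
  \[
    G = T + \frac{2n^2}{\log 2} \, D
    \qquad \text{satisfies} \qquad
    G'(0) = 0 \quad \text{and} \quad \norm{G - T} < 1.
  \]
  Hence $G(p_j)$ has the sign of $T(p_j) = (-1)^j$ for $j = 0, \dots, n$, and
  $G$ has $n$ distinct zeros in $(0,1)$. By Rolle's theorem, $G'$ has $n - 1$
  distinct zeros in $(0,1)$, and it has one more at $0$. As
  $\deg G' \le n - 1$, the polynomial $G$ must be constant. This is impossible,
  because $G$ changes sign.

  \textbf{Part 2 (Upper Bound):} By \eqref{eq:slope}, $T(t) - 1 + 2n^2 t$ is
  divisible by $t^2$. Therefore
  \begin{equation}
    \label{eq:P}
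    P(p) = \int_1^p \frac{T(t) - 1 + 2n^2 t}{2n^2 t^2} \, dt
  \end{equation}
  is a polynomial of degree $n - 1 = K$. For $0 < p \le 1$, subtracting
  $\log p = \int_1^p dt/t$ gives
  \begin{equation}
    \label{eq:error}
    P(p) - \log p = \int_p^1 \frac{1 - T(t)}{2n^2 t^2} \, dt.
  \end{equation}
  Since $0 \le 1 - T \le 2$ on $[0,1]$, we obtain
  \begin{equation}
    \label{eq:upper}
    0 \le pP(p) - p \log p \le \frac{p}{n^2} \int_p^1 \frac{dt}{t^2}
    = \frac{1-p}{n^2} \le \frac{1}{n^2}.
  \end{equation}
  At $p = 0$ the error is zero.
\end{proof}

\subsection{The Limit for Arbitrary Estimators}

Theorem~\ref{th:main} rules out a gradient bias of $o(1/K^2)$ for functions of
the count, which is Corollary~6 of \citet{MohriSchneiderZhong2026}. Access to
the whole group, or to extra randomness, does not help.

\begin{corollary}[Estimators Using the Whole Group]
  Fix an answer $z$ in a finite set of at least two answers. Let $\h R$ be
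  computed from $K$ independent draws from a distribution $\mathsf{q}$ on this
  set and from an independent random seed, and assume that it is integrable for
  every $\mathsf{q}$. Then
  \[
    \sup_{\mathsf{q}}
    \abs*{\mathsf{q}(z) \E[\h R] - \beta \mathsf{q}(z) \log \mathsf{q}(z)}
    \ge \frac{\beta \log 2}{6(K+1)^2}.
  \]
\end{corollary}

\begin{proof}
  Let $\mathsf{q}$ put mass $p$ on $z$ and mass $1-p$ on one other answer. A
  sequence of these two answers with $k$ occurrences of $z$ has probability
  $p^k(1-p)^{K-k}$, and the conditional mean of $\h R$ given the sequence does
  not depend on $p$. So $\E[\h R]/\beta$ is a polynomial in $p$ of degree at
  most $K$, and Part~1 applies to it.
\end{proof}

\subsection{Comparison with Other Proofs}

\paragraph{Moduli of smoothness.}
\citet{MohriSchneiderZhong2026} explain the rate through the second-order
modulus of \citet{DitzianTotik1987}, which is of order $t^2$ for $p \log p$. The
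direct theorem of that theory turns this into the upper bound. The order of this
modulus cannot by itself give the lower bound: the function $p^2$ also has a
modulus of order $t^2$, and its approximation error is zero. Their lower bound
therefore rests on the classical rate that they quote.

\paragraph{Chebyshev series.}
The most elementary alternative we know starts from the Chebyshev coefficients
of $p \log p$, which have magnitude $1/(k(k^2-1))$ for $k \ge 2$
\citep[Proposition~3.1]{WihlerBessireStefanov2014}. Once these are computed,
truncating the series and subtracting the value at $0$ gives
$\epsilon_K \le \beta/(n(n+1))$, slightly better than Part~2. For the lower
bound, a single coefficient gives only the order $n^{-3}$, and Parseval's
identity gives only $n^{-5/2}$. To reach $n^{-2}$, one sums a block of about $n$
coefficients against a Fej\'er-type kernel of bounded $L^1$ norm, in the spirit
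of \citet{NewmanRivlin1976}. That route needs the expansion, its convergence, a
kernel estimate, and a tail estimate. The proof of Theorem~\ref{th:main} needs
none of them.

\paragraph{Discussion: Why the exponent is two.}
Both parts of the proof compare the size of a polynomial of degree $n$ with its
slope at the origin. Halving turns an estimator of small bias into a small
polynomial of fixed slope. Integration turns a small polynomial of fixed slope,
namely $(1-T)/(2n^2)$, into an estimator of small bias. In both directions, the
rate comes from $T'(0) = -2n^2$.

\section{A Closed-Form Estimator: Practical Remarks}
\label{sec:estimator}

\paragraph{The lookup table.}
Write $T(p) = \sum_{j=0}^{n} t_j p^j$. Integrating \eqref{eq:P} term by term and
using \eqref{eq:means} shows that the estimator with mean $\beta P(p)$ is
\begin{equation}
  \label{eq:table}
  \h R_K(X) = \frac{\beta}{2(K+1)^2} \sum_{m=1}^{K} \frac{t_{m+1}}{m}
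  \paren*{\frac{\binom{X}{m}}{\binom{K}{m}} - 1}.
\end{equation}
For example, when $K = 2$ we have $T(p) = 1 - 18p + 48p^2 - 32p^3$, and the
rewards for $X = 0, 1, 2$ are $-16\beta/9$, $-4\beta/9$, and $0$. By
\eqref{eq:upper}, the mean of $\h R_K$ is never below the true reward. Its
worst-case gradient bias is within a factor $6/\log 2 < 9$ of the optimum for
every $K$, and no linear program has to be solved.

\paragraph{Variance.}
Like the original theorem, Theorem~\ref{th:main} concerns bias alone. The
variance of \eqref{eq:table} is large when $K$ is large. Since
$\abs{t_n} = 2^{2n-1}$, comparing coefficients of $p^K$ in \eqref{eq:means} and
\eqref{eq:P} gives
\[
  \abs*{2^{-K} \sum_{k=0}^K (-1)^k \binom{K}{k} \h R_K(k)}
  = \frac{\beta \, 2^K}{K(K+1)^2}.
\]
At $p = 1/2$, the left side is the absolute covariance of $\h R_K(X)$ with
$(-1)^X$, which has mean zero and variance one. It is therefore a lower bound on
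the standard deviation of $\h R_K(X)$. In training, bias must still be traded
against variance, as in Section~6 of \citet{MohriSchneiderZhong2026}.

\section{Conclusion}

We proved the $\Theta(1/K^2)$ limit on the gradient bias of logarithmic rewards
in both directions, for all estimators and all group sizes, with explicit
constants. The lower bound follows from the identity \eqref{eq:halving} and
Rolle's theorem, and the upper bound follows from the integral \eqref{eq:error}.

\end{document}
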